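# A Termination Law for the Deflated Power-like Method for Real Skew-Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew-symmetric power method with deflation computes the dominant conjugate eigenpairs of a real skew-symmetric matrix $S$ one after another. It accepts a pair when its residual with respect to $S$ falls below a tolerance. We determine how often this process terminates in exact arithmetic. If the two dominant pairs are simple and the initial vectors are not deficient, the second pair is accepted for a set of tolerances of logarithmic density exactly $1/2$, whatever the matrix. For $s$ simple pairs whose reciprocal logarithmic gaps are rationally independent, the density is the survival probability $p_s$ of a scalar random recursion. For random initial vectors, rational independence is not needed, and $p_s$ is the probability of termination at small tolerances up to an explicit error. We give sharp bounds for $p_s$ and show that it tends to the Sparre Andersen law for small equal gaps. We also prove that $p_s$ stays away from zero as $s\to\infty$ if and only if the logarithmic gaps are square summable. Finally, we give safeguards that restore termination.

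**Key words.** skew-symmetric matrix, power method, deflation, stopping criterion, locking, random walk

## 1. Introduction

We are concerned with the computation of $s\ge2$ dominant conjugate eigenpairs of
$$
Sx=\lambda x,\qquad S=-S^T\in\mathbb R^{n\times n}.\tag{1.1}
$$
The nonzero eigenvalues are $\pm\mathrm i\sigma_j$ with $\sigma_1\ge\dots\ge\sigma_m>0$. We assume $s\le m$ and put $\sigma_j=0$ for $j>m$. Throughout, $\|\cdot\|$ is the 2-norm and arithmetic is exact.

Structure-preserving methods for (1.1) have been based on Lanczos bidiagonalization [6], the polar decomposition [7] and Riemannian optimization [11]. A particularly simple one is the skew-symmetric power (SSP) method of Zheng [14], which applies $S$ and $S^T$ alternately and removes each accepted pair by a deflation of Hotelling type [5]. Algorithm 1.1 restates [14, Algorithm 4.1], with the stages numbered from one.

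> **Algorithm 1.1. The SSP method with deflation**
>
> Given unit vectors $g_1,\dots,g_s$, set $S_0=S$. For $j=1,\dots,s$, perform *stage* $j$:
>
> 1. Set $T=S_{j-1}$, $q_0=g_j$ and $k=0$.
> 2. Compute $q_{2k+1}=Tq_{2k}/\|Tq_{2k}\|$ and $q_{2k+2}=-Tq_{2k+1}/\|Tq_{2k+1}\|$.
> 3. Set $u=q_{2k+1}$, $v=q_{2k+2}$ and $\rho=u^TSv$.
> 4. If the test (1.2) fails, increase $k$ by one and return to step 2.
> 5. Set $(k_j,\rho_j,u_j,v_j)=(k,\rho,u,v)$ and $S_j=T-\rho(uv^T-vu^T)$.

The stopping criterion [14, (3.24) and (4.4)] reads
$$
R:=\|Su+\rho v\|^2+\|Sv-\rho u\|^2<2\bar\rho^{\,2}\,tol^2,\tag{1.2}
$$
where $\bar\rho=\rho$ in the first stage and $\bar\rho=\rho_1$ afterwards. Here $\sqrt{R/2}$ is the residual norm of $(\pm\mathrm i\rho,(u\pm\mathrm iv)/\sqrt2)$. It is deliberately measured with $S$, whose eigenpairs are wanted. The iterates, however, converge to eigenvectors of $S_{j-1}$. This raises a question: *how often does Algorithm 1.1 stop?*

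The closest earlier work concerns the locking problem for Hermitian matrices. Stathopoulos [12] showed that the errors in many locked eigenvectors can keep a later residual above the tolerance, and he proposed a remedy. The phenomenon is regarded as rare; see, e.g., [13, Section 3.4]. For Hotelling's deflation of symmetric matrices, Lin, Lu and Bai [10] bound the backward error when convergence is tested on the deflated matrix, and Liao et al. [9] bound the propagated eigenvector errors. Bounds of this kind cannot decide (1.2), because the limiting residual turns out to be comparable to the tolerance and its exact constant matters. Deift and Trogdon [3] derive limit laws for the time that the power method needs for one eigenvalue of a random matrix. We know of no earlier result that determines how frequently a deflated eigensolver terminates.

In this paper we determine that frequency for Algorithm 1.1 as $tol\to0$, assuming that the wanted eigenvalues are simple and the initial vectors are not deficient. Failure is common, and it needs neither many deflations nor close eigenvalues: the second stage already fails for half of all tolerances on a logarithmic scale. For general $s$, we reduce the algorithm to the recursion $F_{j+1}=(1-F_j)W_j$, which must stay below one. Under a rational independence condition on the gaps, the factors $W_j$ are asymptotically independent and log-uniform. For random initial vectors the same holds up to an explicit error. We then analyze this recursion.

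Section 2 derives an exact formula for the residual. Section 3 establishes the termination law and treats a case of multiple eigenvalues. Section 4 studies the dependence on the spectrum and presents two safeguards. Examples follow in Section 5, and Section 6 contains concluding remarks.

## 2. Preliminaries

We use the following standard facts.

**Proposition 2.1.** *Let $T$ be real and skew-symmetric.*

1. *$x^TTx=0$ for all real $x$, and the range of $T$ is orthogonal to its null space.*
2. *Every positive eigenvalue of $T^TT$ has even multiplicity.*
3. *If $Q$ is the orthogonal projector onto a $T$-invariant plane and $u$ is a unit vector in that plane, then $(I-uu^T)T(I-uu^T)=T(I-Q)$.*

Within a stage, define
$$
\eta_\ell=\|Tq_\ell\|,\qquad h_\ell=\eta_\ell^{-1}(T^TT-\eta_\ell^2I)q_\ell,\qquad Q_k=q_{2k+1}q_{2k+1}^T+q_{2k+2}q_{2k+2}^T .
$$
Consecutive iterates are orthogonal, so $Q_k$ is an orthogonal projector. If $Tq_0\ne0$, then $h_\ell\to0$, because the even iterates are those of the power method for $T^TT$. For a completed stage $i$, let
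$$
z_i=q_{2k_i},\qquad b_i=h_{2k_i}
$$
be the indicated vectors of that stage.

The next result underlies the whole analysis. It does not depend on the rule by which the earlier stages were ended.

**Theorem 2.2.** *At iteration $k$ of stage $j$, we have $\rho=\eta_{2k+1}$,*
$$
T-\rho(uv^T-vu^T)=(I-uu^T)T(I-uu^T),\tag{2.1}
$$
*and*
$$
R=\|h_{2k+1}\|^2+\sum_{i<j}\|Q_kb_i\|^2.\tag{2.2}
$$
*The accepted vectors $u_1,u_2,\dots$ are orthonormal.*

*Proof.* We use induction on $j$. For $i<j$, the vectors $u_i,v_i$ lie in the range of $S_{i-1}$, so the ranges of $S_0,S_1,\dots,S_{j-1}$ are nested. Since $z_i\perp u_i$ and $S_{i-1}z_i$ is parallel to $u_i$, relation (2.1) for stage $i$ gives $S_iu_i=S_iz_i=0$. Hence $u_1,\dots,u_{j-1}$ are orthonormal, and the range of $T$ is orthogonal to all $u_i$ and $z_i$ with $i<j$. Moreover,
$$
\rho_iv_i=-S_{i-1}u_i=\frac{S_{i-1}^TS_{i-1}z_i}{\|S_{i-1}z_i\|}=b_i+\|S_{i-1}z_i\|\,z_i .
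$$
From $S=T+\sum_{i<j}\rho_i(u_iv_i^T-v_iu_i^T)$ we therefore obtain
$$
Sx=Tx+\sum_{i<j}(b_i^Tx)u_i\qquad\text{for all }x\in\operatorname{range}(T).\tag{2.3}
$$

Both $u$ and $v$ lie in this range. Thus $\rho=u^TTv=\|Tu\|$, $Tu=-\rho v$ and $Tv-\rho u=h_{2k+1}$. Expanding the right-hand side of (2.1) with $Tu=-\rho v$ proves (2.1). By (2.3),
$$
Su+\rho v=\sum_{i<j}(b_i^Tu)u_i,\qquad Sv-\rho u=h_{2k+1}+\sum_{i<j}(b_i^Tv)u_i .
$$
As $h_{2k+1}\in\operatorname{range}(T)$ is orthogonal to the $u_i$, (2.2) follows. ∎

*Remark 2.3.* The update (2.1) is a skew-symmetric form of Wedderburn's rank reduction [1]. The important feature of (2.2) is a mismatch of indices. A stage *tests* $h_{2k+1}$, but it *passes on* $h_{2k}$, which is one matrix-vector product less converged.

When $\mathrm i\sigma_j$ is simple, $\Pi_j$ denotes the orthogonal projector onto the two-dimensional eigenspace of $S^TS$ for $\sigma_j^2$. We write
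$$
\tau=2\sigma_1^2\,tol^2
$$
and let $N=N(tol)\le s$ be the number of stages that are completed. The algorithm terminates if and only if $N=s$.

## 3. Termination of the SSP method with deflation

We need two lemmas. The first describes the iteration uniformly under perturbations of the matrix, and the second describes a single stage.

**Lemma 3.1.** *Let $\hat T\neq0$ be skew-symmetric, let $\lambda_1$ be the largest eigenvalue of $\hat T^T\hat T$, and let $E_1$ be its eigenprojector. Fix a unit vector $g$ with $E_1g\ne0$. Iterate from $q_0=g$ with a skew-symmetric $T$ whose largest singular value has the same multiplicity as that of $\hat T$. The following hold as $T\to\hat T$ and $k,\ell\to\infty$, at arbitrary relative speeds.*

1. *$\eta_{2k+1}^2\to\lambda_1$, and $Q_k$ tends to the orthogonal projector $Q$ onto $\operatorname{span}\{E_1g,\hat TE_1g\}$.*
2. *Suppose that the next distinct eigenvalue $\lambda_2$ of $\hat T^T\hat T$ is positive and has an eigenprojector $E_2$ of rank two with $E_2g\ne0$. Let $\gamma(T)<1$ be the ratio of the two largest distinct singular values of $T$. Then*
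$$
\|h_\ell\|^2=(1+o(1))\frac{\|E_2g\|^2}{\|E_1g\|^2}\,\frac{(\lambda_1-\lambda_2)^2}{\lambda_1}\,\gamma(T)^{2\ell},\tag{3.1}
$$
$$
\|(I-E_2)h_\ell\|=o(\|h_\ell\|),\qquad \|(I-E_1)q_\ell\|=O(\|h_\ell\|+\|T-\hat T\|).\tag{3.2}
$$

*Under the assumptions of item 2, $\|h_\ell\|$ has a positive limit as $T\to\hat T$ for each fixed $\ell$.*

*Proof.* Let primes denote the corresponding eigenvalues and eigenprojectors of $T^TT$. By Weyl's inequality and the $\sin\Theta$ theorem [2], they differ from the unprimed ones by $O(\|T-\hat T\|)$. In particular, $\|E_1'g\|$ and the gap below $\lambda_1'$ are bounded away from zero. Since $q_{2k}$ is a positive multiple of $(T^TT)^kg$, it tends to $E_1g/\|E_1g\|$. This proves item 1.

For item 2, let $w_1,w_2,w_3$ be the squared norms of $E_1'q_\ell$, $E_2'q_\ell$ and $(I-E_1'-E_2')q_\ell$. As $q_\ell$ is parallel to $T^\ell g$,
$$
\frac{w_2}{w_1}=\frac{\|E_2'g\|^2}{\|E_1'g\|^2}\gamma(T)^{2\ell}\to0,\qquad w_3=o(w_2).
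$$
Hence $w_1\to1$ and $\eta_\ell^2=\lambda_1'+O(w_2)$. The three corresponding components of $\eta_\ell h_\ell$ have squared norms
$$
O(w_2^2),\qquad \big((\lambda_1-\lambda_2)^2+o(1)\big)w_2,\qquad O(w_3).
$$
This gives (3.1) and (3.2). Finally, for $T=\hat T$ the vector $q_\ell$ has nonzero components in two eigenspaces of $T^TT$, so $h_\ell\ne0$. The last assertion follows by continuity. ∎

If $E_1$ has rank two, the multiplicity assumption holds automatically near $\hat T$, and $Q=E_1$.

**Lemma 3.2.** *Let $tol\to0$ along a sequence. Suppose that stages $1,\dots,j-1$ have been completed with $b_i=O(tol)$, and that $\rho_1\to\sigma_1$ if $j>1$. Suppose that item 1 of Lemma 3.1 applies to $T=S_{j-1}\to\hat T$ and $g=g_j$, and that*
$$
\tau^{-1}\sum_{i<j}\|Qb_i\|^2\to F .
$$
*Then, as $tol\to0$ and $k\to\infty$ at arbitrary relative speeds,*
$$
\frac{R}{2\bar\rho^{\,2}tol^2}=(1+o(1))\frac{\|h_{2k+1}\|^2}{\tau}+F+o(1).\tag{3.3}
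$$
*For all sufficiently small $tol$ in the sequence, (1.2) holds for all large $k$ if $F<1$, and it holds for no $k$ if $F>1$.*

*Proof.* Relation (3.3) follows from (2.2), $Q_k\to Q$ and $\bar\rho\to\sigma_1$. For fixed $tol$ we have $h_{2k+1}\to0$, which settles the case $F<1$.

Let $F>1$. By (3.3), there is a fixed $K$ such that (1.2) fails for all $k\ge K$ and all small $tol$. Suppose that it holds for some fixed $k<K$ along a subsequence. Then $h_{2k+1}\to0$, so the iterate $q_{2k+1}$ generated by $\hat T$ is an eigenvector of $\hat T^T\hat T$. Its $E_1$-component is a nonzero multiple of $\hat TE_1g$, so it equals that component. Hence $Q_k\to Q$ for this $k$ too. By (2.2), the left-hand side of (3.3) has lower limit at least $F>1$, a contradiction. ∎

Our basic assumption is
$$
\sigma_1>\dots>\sigma_s>\sigma_{s+1},\qquad \Pi_jg_j\ne0\ \ (j\le s),\qquad \Pi_{j+1}g_j\ne0\ \ (j<s).\tag{3.4}
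$$
For $j<s$, define the logarithmic gaps $\delta_j$ and the phases $\varphi_j$ by
$$
\delta_j=2\log\frac{\sigma_j}{\sigma_{j+1}},\qquad 
C_j=\frac{\|\Pi_{j+1}g_j\|^2}{\|\Pi_jg_j\|^2}\,\frac{(\sigma_j^2-\sigma_{j+1}^2)^2}{2\sigma_1^2\sigma_j^2},\qquad
\varphi_j(tol)=\frac1{\delta_j}\log\frac{C_j}{tol^2}.
$$
We regard $\varphi(tol)=(\varphi_j(tol))_{j<s}$ as a point of the torus $\mathbb T=(\mathbb R/2\mathbb Z)^{s-1}$. Let $\langle x\rangle$ be the representative of $x$ modulo 2 in $[-1,1)$.

For $\varphi\in\mathbb T$, set $F_1=0$. As long as $j<s$ and $F_j<1$, set
$$
\xi_j=\big\langle\varphi_j-\delta_j^{-1}\log(1-F_j)\big\rangle,\qquad F_{j+1}=(1-F_j)e^{\delta_j\xi_j}.\tag{3.5}
$$
Let $\nu(\varphi)$ be the largest $j\le s$ with $F_1,\dots,F_j<1$. We call $\varphi$ *regular* if none of the generated $\xi_j$ equals $-1$ and none of the generated $F_j$ equals $1$. The regular points form an open set on which $\nu$ is locally constant.

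**Theorem 3.3.** *Assume (3.4), and let $\mathcal K$ be a compact set of regular points. Then $N(tol)=\nu(\varphi(tol))$ for all sufficiently small $tol$ with $\varphi(tol)\in\mathcal K$.*

*Proof.* By compactness, it suffices to take a sequence $tol\to0$ along which $\varphi(tol)$ tends to a regular point $\varphi$, and to show that eventually $N=\nu(\varphi)$. Let $F_j,\xi_j$ be generated by $\varphi$, and put $\hat S_j=S(I-\Pi_1-\dots-\Pi_j)$.

We prove by induction on $j\le s$ that, if $F_1,\dots,F_{j-1}<1$, then the first $j-1$ stages are eventually completed, $\rho_1\to\sigma_1$ when $j>1$, and
$$
S_{j-1}=\hat S_{j-1}+O(tol),\qquad \frac{\|b_i\|^2}{\tau}\to F_{i+1},\qquad (I-\Pi_{i+1})b_i=o(tol)\quad(i<j).\tag{3.6}
$$
This is trivial for $j=1$. If it holds for $j$, then Lemma 3.2 applies with $Q=\Pi_j$ and $F=F_j$. If $F_j>1$, we get $N=j-1=\nu(\varphi)$. If $F_j<1$ and $j=s$, we get $N=s=\nu(\varphi)$.

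It remains to carry out the induction step when $F_j<1$ and $j<s$. Item 2 of Lemma 3.1 applies with $E_1=\Pi_j$ and $E_2=\Pi_{j+1}$, and gives
$$
\frac{\|h_\ell\|^2}{\tau}=(1+o(1))D_\ell,\qquad D_\ell=\frac{C_j\gamma(T)^{2\ell}}{tol^2},\qquad \gamma(T)^2=e^{-\delta_j}+O(tol).
$$
Choose integers $\kappa=\kappa(tol)$ such that
$$
\varphi_j(tol)-\delta_j^{-1}\log(1-F_j)-2\kappa\to\xi_j .
$$
Then $\kappa\to\infty$ and $\kappa=O(|\log tol|)$. Therefore $\gamma(T)^{4\kappa}=(1+o(1))e^{-2\kappa\delta_j}$, and
$$
D_{2\kappa}\to(1-F_j)e^{\delta_j\xi_j}=F_{j+1}.
$$
Since $|\xi_j|<1$, it follows that
$$
\lim D_{2\kappa+1}<1-F_j<\lim D_{2\kappa-1}.
$$

The numbers $D_\ell$ decrease in $\ell$. By (3.3), there is thus a fixed $K$ such that, for small $tol$, the test fails for $K\le k<\kappa$ and holds for $k=\kappa$. It also fails for $k<K$, where $\|h_{2k+1}\|$ has a positive limit. Hence $k_j=\kappa$, and for $j=1$ this implies $\rho_1\to\sigma_1$.

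The assertions on $b_j=h_{2\kappa}$ now follow from the limit of $D_{2\kappa}$ and (3.2). By (3.2) again, $u_j$ is within $O(tol)$ of a unit vector in the range of $\Pi_j$. Then (2.1) and item 3 of Proposition 2.1 give $S_j=\hat S_j+O(tol)$. ∎

Now let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and define
$$
W_j=e^{\delta_j\xi_j},\qquad F_1=0,\qquad F_{j+1}=(1-F_j)W_j,\qquad p_s=\mathbb P(F_2<1,\dots,F_s<1).\tag{3.7}
$$
The number $p_s$ depends only on $\delta_1,\dots,\delta_{s-1}$. Our main result identifies it with the frequency of termination.

**Theorem 3.4.** *Let $\sigma_1>\dots>\sigma_s>\sigma_{s+1}$.*

1. *Suppose that the $g_j$ are fixed and satisfy (3.4), and that $1/\delta_1,\dots,1/\delta_{s-1}$ are linearly independent over $\mathbb Q$. Then*
$$
\lim_{t\to\infty}\frac1t\operatorname{meas}\{x\in[0,t]:N(e^{-x})=s\}=p_s .
$$
*For $s=2$ the independence condition always holds, and the limit is $1/2$.*

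2. *Suppose that the $g_j$ are independent and uniform on the unit sphere. Then, with no further condition on the gaps,*
$$
\limsup_{tol\to0}\big|\mathbb P(N=s)-p_s\big|\le\sum_{j<s}\epsilon(\delta_j),\qquad 
\epsilon(\delta)=\sum_{\mu=1}^\infty\frac{\pi^2\mu/\delta}{\sinh(\pi^2\mu/\delta)}.
$$

*Proof.* Let $\varphi$ be uniform on $\mathbb T$. In (3.5), $F_j$ depends only on $\varphi_1,\dots,\varphi_{j-1}$, so $\xi_j$ is uniform conditionally on these phases. Thus (3.5) has the law of (3.7) until it stops. The open sets
$$
\mathcal A=\{\varphi\text{ regular}:\nu(\varphi)=s\},\qquad \mathcal B=\{\varphi\text{ regular}:\nu(\varphi)<s\}
$$
therefore have measures $p_s$ and $1-p_s$.

In item 1, $\varphi_j(e^{-x})=(\log C_j+2x)/\delta_j$ is a linear flow with rationally independent frequencies. By the Kronecker–Weyl theorem [8], time averages of continuous functions along it converge to their integrals over $\mathbb T$. Apply this to continuous functions $0\le\psi\le1$ with compact support in $\mathcal A$. Theorem 3.3 then shows that $\{x:N(e^{-x})=s\}$ has lower density at least $p_s$. In the same way, using $\mathcal B$, its complement has lower density at least $1-p_s$. Finally, $p_2=\mathbb P(\xi_1<0)=1/2$.

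In item 2, (3.4) holds almost surely and the phases are independent. The quotient $\|\Pi_{j+1}g_j\|^2/\|\Pi_jg_j\|^2$ is distributed as a ratio of two independent standard exponential variables. Its logarithm has characteristic function
$$
\Gamma(1+\mathrm i\omega)\Gamma(1-\mathrm i\omega)=\frac{\pi\omega}{\sinh\pi\omega}.
$$
The moduli of the Fourier coefficients of $\varphi_j(tol)$ modulo 2 are the values of this function at $\omega=\pi\mu/\delta_j$, $\mu\in\mathbb Z$. Hence its density relative to the uniform law differs from one by at most $2\epsilon(\delta_j)$.

It follows that the density of $\varphi(tol)$ is bounded uniformly in $tol$, and that its law is within $\sum_j\epsilon(\delta_j)$ of the uniform law in total variation. For a compact set $\mathcal K$ of regular points, Theorem 3.3 and dominated convergence give
$$
\mathbb P\big(\varphi(tol)\in\mathcal K,\ N\ne\nu(\varphi(tol))\big)\to0 .
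$$
By the density bound, $\mathcal K$ can be chosen to make $\mathbb P(\varphi(tol)\notin\mathcal K)$ arbitrarily small for all $tol$. This proves item 2. ∎

*Remark 3.5.* The value $1/2$ comes from parity. Apart from borderline cases, the second pair is accepted exactly when $\|h_\ell\|^2$ in the first stage first drops below $\tau$ at an even $\ell$. The error in item 2 is negligible when the method converges slowly: if $\sigma_{j+1}/\sigma_j\ge0.9$, then $\epsilon(\delta_j)<10^{-18}$.

*Remark 3.6.* Take $S=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}$ and initial vectors whose first block is zero. Algorithm 1.1 then becomes the classical power method for singular triplets, with the deflation $A\leftarrow A-\rho xy^T$ and a residual test on the original $A$. Theorem 3.3 and item 1 of Theorem 3.4 therefore cover that method too.

The assumption of simple eigenvalues cannot be dropped. For instance, if the dominant pair is double and $\sigma_3>\sigma_1/\sqrt2$ is simple, the next theorem shows that the third stage almost surely fails at every small tolerance.

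**Theorem 3.7.** *Let $\sigma_1=\dots=\sigma_r>\sigma_{r+1}>\sigma_{r+2}$, $r\sigma_{r+1}^2>\sigma_1^2$ and $s>r$. If the $g_j$ are independent and uniform on the unit sphere, then almost surely $N(tol)=r$ for all sufficiently small $tol$.*

*Proof.* We show by induction that each stage $j\le r$ is completed for small $tol$, with
$$
b_j=O(tol),\qquad (I-\Pi_{r+1})b_j=o(tol),\qquad \liminf\frac{\|b_j\|^2}{\tau}\ge\frac{\sigma_{r+1}^2}{\sigma_1^2}.\tag{3.8}
$$
We show at the same time that $S_j$ converges to $S$ with $j$ orthogonal invariant planes of its dominant eigenspace removed, these planes depending only on $g_1,\dots,g_j$.

By Theorem 2.2, $S_{j-1}$ is a compression of $S$ to a subspace of codimension $j-1$. Cauchy interlacing for the Hermitian matrix $\mathrm iS$ shows that $\mathrm i\sigma_1$ is an eigenvalue of $S_{j-1}$ of multiplicity at least $r-j+1$. By the convergence of $S_{j-1}$, the multiplicity is exactly $r-j+1$ for small $tol$. So almost surely both items of Lemma 3.1 apply, with $E_2=\Pi_{r+1}$, and Lemma 3.2 applies with $F=0$.

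The stage thus ends, with $k_j\to\infty$. The test holds at $k_j$ and fails at $k_j-1$, while $\|h_{\ell+1}\|/\|h_\ell\|\to\sigma_{r+1}/\sigma_1$ by (3.1). Together with (3.2) and (3.3), this gives (3.8). The convergence of $S_j$ follows from $Q_{k_j}\to Q$, (2.1) and Proposition 2.1.

At stage $r+1$ we have $Q=\Pi_{r+1}$ almost surely. By (3.8), every subsequential limit $F$ in Lemma 3.2 satisfies $F\ge r\sigma_{r+1}^2/\sigma_1^2>1$. Hence this stage does not end for small $tol$. ∎

## 4. The probability of obtaining several conjugate eigenpairs

We now study (3.7) for an infinite sequence of positive gaps. Let
$$
M=\sup\{j:F_1,\dots,F_j<1\},\qquad\text{so that}\qquad p_s=\mathbb P(M\ge s).
$$
In the sense of Theorem 3.4, $\min(M,s)$ describes the number of pairs delivered at small tolerances. Put $X_j=1-F_j$ for odd $j$ and $X_j=F_j$ for even $j$. Then $X_1=1$,
$$
X_{j+1}-X_j=(-1)^{j+1}(1-F_j)(W_j-1),\tag{4.1}
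$$
and $M$ is the first $j\geq1$ with $X_{j+1}\notin(0,1)$. For bounded gaps,
$$
\mathbb E(W_j-1)=\tfrac16\delta_j^2+O(\delta_j^4),\qquad \mathbb E(W_j-1)^2=\tfrac13\delta_j^2+O(\delta_j^4).\tag{4.2}
$$

We use two classical facts on a random walk $Y_1,Y_2,\dots$ that starts at zero and has independent steps with a common symmetric density; see [4, Sections XII.7 and XVIII.5].

- *Sparre Andersen's theorem:* $\mathbb P(Y_1<0,\dots,Y_d<0)=4^{-d}\binom{2d}{d}$.
- *Spitzer's formula:* if the steps have finite variance $V$, then the first positive value $H$ of the walk exists almost surely, and $\mathbb EH=\sqrt{V/2}$.

**Theorem 4.1.** *The probabilities $p_s$ have the following properties.*

1. *For every $s\ge2$ and all gaps, $2^{1-s}\le p_s\le1/2$. Neither bound can be improved.*
2. *$\lim_{s\to\infty}p_s>0$ if and only if $\sum_j\delta_j^2<\infty$.*
3. *If $\delta_j=\delta$ for all $j$, then for each fixed $s$, with $d=\lfloor s/2\rfloor$,*
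$$
\lim_{\delta\to0}p_s=\frac1{4^d}\binom{2d}{d}.\tag{4.3}
$$
*Moreover,*
$$
\lim_{\delta\to0}\delta\,\mathbb EM=2\sqrt3\,\log(1+\sqrt2).\tag{4.4}
$$

*Proof.* *Item 1.* Clearly $p_s\le p_2=1/2$. If $\xi_1,\dots,\xi_{s-1}<0$, then $M\ge s$, so $p_s\ge2^{1-s}$.

Let all gaps tend to infinity. If $j$ is the first index with $\xi_j>0$, then $F_j\to0$ and $F_{j+1}\to\infty$. Hence $p_s\to2^{1-s}$. If instead $\delta_1$ is fixed and the other gaps tend to zero, then $X_j\to W_1$ for $j\ge2$, and $p_s\to1/2$.

*Item 2.* We have $\lim p_s=\mathbb P(M=\infty)$. Suppose first that $\sum\delta_j^2=\infty$, and put $Z_j=\sum_{i=2}^j\delta_i\xi_i$. For every $c>0$ we have $\mathbb P(|Z_j|\le c)\to0$. For bounded gaps this follows from Lindeberg's central limit theorem. For unbounded gaps it follows because the density of $Z_j$ is at most $1/(2\max_{2\le i\le j}\delta_i)$. By symmetry, $\mathbb P(Z_j>c)\to1/2$. So $\sup_jZ_j=\infty$ with probability at least $1/2$, and hence almost surely by Kolmogorov's zero-one law.

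Now fix $\xi_2,\xi_3,\dots$ with $\sup_j Z_j=\infty$. By (3.7), $F_{j+1}$ is an affine function of $W_1$ with slope $\pm e^{Z_j}$. These slopes are unbounded, so at most one value of $W_1$ keeps every $F_{j+1}$ in $(0,1)$. As $W_1$ has a density, $\mathbb P(M=\infty)=0$.

Suppose next that $\sum\delta_j^2<\infty$. Fix $c>0$ with $\mathbb P(c<X_2<1-c)>0$. For every $J\ge2$, the event
$$
\mathcal E_J=\{M\ge J,\ c<X_J<1-c\}
$$
has positive probability, as one sees by taking $\xi_2,\dots,\xi_{J-1}$ close to zero. By (4.1) and (4.2), the increments $\Delta_j=\mathbf 1_{\{M\ge j\}}(X_{j+1}-X_j)$ have conditional means and second moments $O(\delta_j^2)$, given $\xi_1,\dots,\xi_{j-1}$. For large $J$, the conditional means with $j\geq J$ have absolute sum below $c/2$. Doob's inequality for the centered increments then gives
$$
\mathbb P\Big(\sup_{t\ge J}\Big|\sum_{j=J}^t\Delta_j\Big|\ge c\ \Big|\ \mathcal E_J\Big)=O\Big(c^{-2}\sum_{j\ge J}\delta_j^2\Big).
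$$
This is less than one for large $J$. On the rest of $\mathcal E_J$, the sequence $X_2,X_3,\dots$ never leaves $(0,1)$, so $M=\infty$.

*Item 3.* Use the same $\xi_j$ for all $\delta$, and let $Y_i=\xi_1+\xi_3+\dots+\xi_{2i-1}$. Induction in (3.7) shows that, for each fixed $i$,
$$
F_{2i}=1+\delta Y_i+O(\delta^2),\qquad F_{2i+1}=-\delta Y_i+O(\delta^2).
$$
Almost surely no $Y_i$ vanishes. Let $\iota$ be the first index with $Y_\iota>0$, and put $H=Y_\iota$. Then almost surely, for all small $\delta$,
$$
M=2\iota-1,\qquad X_{M+1}=1+\delta H+O(\delta^2).\tag{4.5}
$$
Thus $p_s\to\mathbb P(\iota>d)$, and (4.3) follows from Sparre Andersen's theorem.

To prove (4.4), let $a=\operatorname{arsinh}1=\log(1+\sqrt2)$ and $f(x)=a^2-\operatorname{arsinh}^2(2x-1)$. Then $f(0)=f(1)=0$, $f'(1)=-2\sqrt2\,a$, and
$$
\big(x^2+(1-x)^2\big)f''(x)+(2x-1)f'(x)=-4.\tag{4.6}
$$
On $\{M\ge j\}$, Taylor's formula with (4.1) and (4.2) gives, uniformly in $j$,
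$$
\mathbb E\big[f(X_{j+1})-f(X_j)\mid\xi_1,\dots,\xi_{j-1}\big]=\tfrac16\delta^2L_j(X_j)+O(\delta^3).
$$
Here $L_j=x^2f''+xf'$ for odd $j$, and $L_j=(1-x)^2f''-(1-x)f'$ for even $j$.

By (4.6), $L_j+L_{j+1}=-4$. Also $X_{j+1}-X_j=O(\delta)$ for $j\le M$. With $M_t=\min(M,t)$, pairing consecutive terms therefore yields
$$
\sum_{j\le M_t}L_j(X_j)=-(2+O(\delta))M_t+O(1),
$$
with absolute constants. Summing the expected increments, we obtain
$$
\mathbb Ef(X_{M_t+1})=-\tfrac13\delta^2(1+O(\delta))\,\mathbb EM_t+O(\delta^2).
$$
The left-hand side is bounded in $t$. So $\mathbb EM<\infty$ for small $\delta$, and the same relation holds with $M$ in place of $M_t$.

Since $X_{M+1}$ lies within $O(\delta)$ of $\{0,1\}$, the variable $f(X_{M+1})/\delta$ is uniformly bounded. By (4.5), it tends to $f'(1)H$ almost surely. Spitzer's formula gives $\mathbb EH=1/\sqrt6$, and hence
$$
\delta\,\mathbb EM\to3\cdot\frac{2\sqrt2\,a}{\sqrt6}=2\sqrt3\,a .\qquad∎
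$$

*Remark 4.2.* Item 3 applies to Algorithm 1.1 through item 2 of Theorem 3.4, with $tol\to0$ taken first. The limits in (4.3) for $s=2,3,4,5,6,\dots$ are $\frac12,\frac12,\frac38,\frac38,\frac5{16},\dots$. Thus $M$ is asymptotically distributed as the first time that heads outnumber tails in fair coin tossing. In particular, in this limit the algorithm stalls only at even-numbered stages.

*Remark 4.3.* By item 2, $p_s$ stays away from zero for the algebraic decay $\sigma_j=j^{-\alpha}$, $\alpha>0$. For $\sigma_j=\exp(-j^\beta)$ with $\beta>0$, it does so exactly when $\beta<1/2$.

We close this section with two ways to repair the stopping criterion. The first compensates for the mismatch noted in Remark 2.3. The second adapts the familiar idea of tightening the tolerance by a factor $\sqrt s$ before locking (cf. [12]), applied here to $h_{2k}$. It needs no additional product per iteration, since $h_{2k}=\rho v-\eta_{2k}q_{2k}$. In both cases every returned pair still satisfies (1.2).

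**Theorem 4.4.**

1. *Assume (3.4). If each stage is ended when (1.2) first holds in two consecutive iterations, then the algorithm terminates for all sufficiently small $tol$.*
2. *If each stage is ended when (1.2) first holds together with $\|h_{2k}\|^2\le2\bar\rho^{\,2}tol^2/s$, then the algorithm terminates for every $S$ and every $tol>0$, provided that $S_{j-1}g_j\ne0$ at each stage.*

*Proof.* For item 1, we show inductively for $j<s$ that stage $j$ ends for small $tol$, with
$$
S_j\to\hat S_j,\qquad (I-\Pi_{j+1})b_j=o(tol),\qquad \limsup\|b_j\|^2/\tau\le e^{-\delta_j}.
$$
If this holds for all stages before $j\le s$, then every subsequential limit $F$ in Lemma 3.2 is less than one. So stage $j$ ends for small $tol$. For $j<s$, Lemma 3.1 shows that $k_j\to\infty$. The test at iteration $k_j-1$ gives $\|h_{2k_j-1}\|^2\le(1+o(1))\tau$. The three assertions now follow from Lemma 3.1, (2.1) and Proposition 2.1.

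For item 2, the sum in (2.2) is at most $2\bar\rho^{\,2}tol^2(j-1)/s$. Since $h_\ell\to0$ and $\bar\rho$ has a positive limit, both conditions eventually hold. ∎

## 5. Numerical examples

The numbers below were obtained by evaluating the formulas of this paper, and not by running the algorithm. The first example uses exact formulas. The second uses leading-order formulas and is only an illustration.

**Example 5.1.** Let $S=\operatorname{diag}(2J,J)$ with $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Take $s=2$, $g_1=(1,0,1,0)^T/\sqrt2$, and any unit $g_2$ with $S_1g_2\ne0$. In the first stage,
$$
\|h_\ell\|^2=\frac{9\cdot4^\ell}{(4^\ell+1)(4^{\ell+1}+1)}.
$$
The range of $S_1$ is the plane $\{u_1,z_1\}^\perp$, which contains $b_1$. So (2.2) gives $R=\|b_1\|^2$ at every iteration of the second stage. Table 1 shows that termination is not monotone in the tolerance.

**Table 1.** *The second stage in Example 5.1.*

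| $tol$ | $k_1$ | $\sqrt{R/2}\,/\rho_1$ | outcome |
|---|---|---|---|
| $10^{-6}$ | 10 | $0.51\times10^{-6}$ | stops |
| $10^{-7}$ | 11 | $1.26\times10^{-7}$ | never stops |
| $10^{-8}$ | 13 | $0.79\times10^{-8}$ | stops |

**Example 5.2.** Consider the convection matrices of order $l^3$ in [14, Example 5.1], with $tol=10^{-8}$ and all $g_j$ parallel to $S(1,\dots,1)^T$. With $\theta=\pi/(l+1)$ and $l$ even, the explicit eigenvectors give
$$
\sigma_1=3\cos\theta,\qquad\sigma_2=2.2\cos\theta+0.8\cos2\theta,\qquad
\frac{\|\Pi_2g_1\|}{\|\Pi_1g_1\|}=\frac{\sigma_2\tan2\theta}{\sigma_1\tan\theta}.
$$
Our analysis predicts $1+(\varphi_1-\xi_1)/2$ iterations in the first stage, and a limiting relative residual of $\sqrt{F_2}\,tol$ in the second.

**Table 2.** *Predictions for Example 5.2.*

| $l$ | $\varphi_1$ | predicted iterations | iterations in [14, Table 2] | $\sqrt{F_2}$ |
|---|---|---|---|---|
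| 8 | 326.85 | 164 | 164 | 1.044 |
| 16 | 1100.77 | 551 | 551 | 1.011 |
| 32 | 3809.28 | 1906 | 1906 | 0.997 |

All three iteration counts agree. The last column predicts that the second stage stalls for $l=8$ and $l=16$, whereas [14] reports five converged pairs in each case.

A likely explanation is that those experiments measured the residual with the deflated matrix, which amounts to omitting the sum in (2.2). For $l=8$, that test leads to 164, 551, 544, 200 and 516 iterations in the five stages. (For the last count we keep the contributions of both $\sigma_6$ and the nearby $\sigma_7$.) The total is 1975, exactly the number reported in [14, Table 2]. We have not seen the code used there.

## 6. Conclusion

We have shown that the SSP method with deflation tests one residual and passes a slightly larger one to the next stage. For simple eigenvalues and nondeficient initial vectors, this makes the second stage fail for half of all tolerances on a logarithmic scale. Under the assumptions of Theorem 3.4, termination for $s$ pairs is governed by a scalar random recursion. For its survival probability we have found sharp bounds, a Sparre Andersen limit and a square-summability threshold. We have also given two safeguards, one of which guarantees termination for every spectrum and tolerance unless an initial vector is annihilated.

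Our limit laws let $tol\to0$ for a fixed matrix. The regime in which the gaps shrink together with the tolerance remains open, as does the law for general patterns of multiple eigenvalues.
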